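# Instance-optimal Primal-dual Learning for the Risk-constrained Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk budget makes a controller harder to learn, and existing convergence results do not say by how much. We answer this question for the infinite-horizon LQR with any number of predictive variance constraints. We design a model-free primal-dual algorithm that runs on a single trajectory. With probability $1-\delta$, its last iterate is exactly feasible and $\epsilon$-optimal after

$$O\big((\epsilon^{-1}+\tau(\epsilon)^{-\kappa})\log(1/\delta)\big)$$

transitions, where $\tau(\epsilon)$ is the largest tightening of the constraints that costs at most $\epsilon$. With the cost feedback of Zhao and You (2021), $\kappa=2$ and four noise moments suffice. With unknown noise statistics and $p>4$ moments, $\kappa=\max\{2,p/(p-4)\}$. We prove that the first bound is tight in the worst case and that the second is tight instance by instance, with no logarithmic gap. With exact cost evaluations, the primal and dual gaps decay linearly, whereas the original method has an $O(1/\sqrt j)$ dual rate.

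## 1 Introduction

The linear quadratic regulator (LQR) optimizes an average and offers little protection against rare, large disturbances. Tsiamis et al. (2020) therefore constrained the predictive variance of the state cost. This risk measure needs only four noise moments, which makes it suitable for heavy tails.

Policy optimization tunes a controller without a model. For the unconstrained LQR it converges globally (Fazel et al., 2018). Its sample complexity has been reduced from $\tilde O(\epsilon^{-2})$ for one-point random search (Malik et al., 2019) to $\tilde O(\epsilon^{-1})$ (Ju et al., 2022; Moghaddam et al., 2024).

Zhao and You (2021) extended policy optimization to the risk-constrained LQR. Their main theorem bounds the expected dual gap of the averaged multiplier by $O(1/\sqrt j)$ after $j$ iterations. It assumes exact Lagrangian minimization, bounded multipliers and infinite rollouts, and their inner solver requires bounded noise. Sublinear rates were later obtained in model-based and sample-based settings (Zhao et al., 2023), for several cost constraints (Zhao and You, 2024), and for ergodic risk (Talebi and Li, 2025). Structured feedback (Kwon et al., 2022) and actor-critic methods (Li and Malikopoulos, 2025) have also been studied. For chance constraints and Gaussian noise, Hutchinson et al. (2026) prove $\tilde O(\sqrt T)$ regret with a model-based method. To our knowledge, the number of transitions needed to learn a feasible, near-optimal risk-constrained controller has not been determined.

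In this paper, we determine it. There are three obstacles. The boundary of the feasible set is unknown, and the cost may be very sensitive to it. Smoothed gradient estimates lose accuracy by trading bias against variance. Finally, a heavy-tailed disturbance contaminates the data that follow it on the trajectory.

Our contributions are as follows. Firstly, we give a primal-dual iteration that converges linearly from a possibly infeasible policy and has no inner policy optimization loop. Secondly, we exploit the rational form of the cost to estimate gradients at the same rate as values. These two steps give the sample bound in Theorem 8. Thirdly, we prove matching lower bounds, even for learners that know the dynamics and may apply arbitrary inputs.

Several ingredients come from earlier work.

- The subproblem is of moving-balls type (Auslender et al., 2010; see also Yu et al., 2019).
- Convexity of the LQR in its stationary moments is standard (e.g., Cohen et al., 2018). Comparison along a hidden convex segment appears in Zhang et al. (2020). Fatkhullin et al. (2025) combine it with shifted constraints under exact gradients, and also treat hidden strong convexity. Theirs is the closest precedent for Proposition 5.
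- Median-of-means estimation and rare-outlier lower bounds follow Bubeck et al. (2013) and Devroye et al. (2016).
- Instance optimality through a nearby alternative follows Zhu et al. (2016).

## 2 Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$

with fixed $x_0$. The noises are i.i.d. with law $\nu$, mean $\bar w$ and covariance $W$. A policy $X=[K\ \ l]$ applies $u=-Kx+l=-Xz$, where $z=(x^\top,-1)^\top$. Let $\mathcal S$ be the set of policies for which $F=A-BK$ is Schur stable. Policies and gradients carry the Frobenius norm, and other matrices the spectral norm.

For $X\in\mathcal S$, define the cost and $q\ge1$ risks by the stationary expectations

$$J_0(X)=\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t],\qquad J_i(X)=\mathbb E\big[\operatorname{Var}(x_{t+1}^\top Q_ix_{t+1}\mid x_t,u_t)\big].$$

The risk-constrained LQR is

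$$v(\rho)=\inf\{J_0(X):X\in\mathcal S,\ J_i(X)\le\rho_i,\ i=1,\dots,q\}.\tag{1}$$

Zhao and You (2021) treat $q=1$ and $Q_1=Q$. A policy is *$\epsilon$-optimal* if $J_0(X)\le v(\rho)+\epsilon$.

Write $\tilde w=w-\bar w$, $M_{3,i}=\mathbb E[\tilde w\tilde w^\top Q_i\tilde w]$ and $m_{4,i}=\operatorname{Var}(\tilde w^\top Q_i\tilde w)$. With $y=Ax+Bu+\bar w$, the conditional variance is

$$c_i(x,u)=4y^\top Q_iWQ_iy+4y^\top Q_iM_{3,i}+m_{4,i}.\tag{2}$$

Thus each $J_i$, including $J_0$, is the mean of a nonnegative convex quadratic $c_i(x,u)$. Its $uu$-block is $R_0=R$ or $R_i=4B^\top Q_iWQ_iB$. Stationarity also gives

$$J_i(X)=\mathbb E[4x^\top Q_iWQ_ix+4x^\top Q_iM_{3,i}]+\rho_i-\bar\rho_i,\tag{3}$$

where $\bar\rho_i=\rho_i-m_{4,i}+4\operatorname{tr}\{(WQ_i)^2\}$.

A scalar added to a vector is added to every coordinate. The quantity that governs learning is the *margin*

$$\tau(\epsilon)=\sup\{s\ge0:\ v(\rho-s)\le v(\rho)+\epsilon\}.$$

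**Assumption 1.** For some $p\ge4$, the law $\nu$ belongs to $\mathcal P=\{\nu:\mathbb E\|w\|^p\le\Lambda,\ W\succeq\sigma I\}$, where $\sigma>0$.

**Assumption 2.** $Q,Q_i\succeq0$, $R\succ0$, and $(A,Q^{1/2})$ is observable. We are given $X_0\in\mathcal S$ and $\alpha\ge1$ such that $J_0(X_0)\le\alpha$ for every law in $\mathcal P$.

**Assumption 3.** Either (a) $B^\top Q_iB\succ0$ for all $i$, or (b) $v(\rho-\zeta)\le\alpha$ for a given $\zeta\in(0,1]$.

Case (b) is Slater's condition, as in Zhao and You (2021), with $\alpha$ large enough. Case (a) holds when every $Q_i\succ0$ and $B$ has full column rank.

We consider two feedback models. In both, $A$, $B$ and $\nu$ are unknown.

- **Cost feedback.** At each step the learner sees only the stage cost and the $q$ scalars inside the expectation in (3). It knows $\rho$ and $\bar\rho$. This is the finite-time form of the oracle of Zhao and You (2021). Set $\kappa=2$.
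- **State feedback.** The learner sees the states and knows $Q,R,Q_i,\rho$. It has no access to $W$, $M_{3,i}$ or $m_{4,i}$. Here we take $p>4$ and set $\kappa=\max\{2,p/(p-4)\}$.

Positive constants $c,C$ may change from line to line. They depend on $A,B,Q,R,Q_i,x_0,p,\Lambda,\sigma,\alpha$, and on $\zeta$ only when case (b) is used. Apart from this they do not depend on $\rho$, and they never depend on $\epsilon$, $\delta$ or the sample size. They depend on $\nu$ only in the lower bounds.

## 3 Primal-dual Optimization with Moving Tolerances

In this section, we present the iteration and show that it converges linearly when supplied with sufficiently accurate estimates. Proofs are in the appendices.

### 3.1 Primal-dual Method

The Lagrangian and dual function of (1) are

$$\mathcal L(X,\mu)=J_0(X)+\sum_{i=1}^q\mu_i(J_i(X)-\rho_i),\qquad D(\mu)=\inf_{X\in\mathcal S}\mathcal L(X,\mu).$$

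Fix a number of iterations $T$, parameters $\beta,L,\theta$, and an exponent $a\in(0,1]$. Put

$$\lambda_j=(1-\theta)^j,\qquad e_j=\lambda_j^a,\qquad \rho^{(j)}=\rho+\beta(e_{j+1}-e_T)-2\theta e_j .$$

The tolerances $\rho^{(j)}$ start loose and finish slightly below $\rho$.

Given estimates $\hat J_i,\hat g_i$ of $J_i(X_j),\nabla J_i(X_j)$, the iteration is

$$\mu^{(j)}\in\operatorname*{argmax}_{\mu\ge0}\Big\{\sum_{i=1}^q\mu_i(\hat J_i-\rho^{(j)}_i)-\frac{\|\hat g_0+\sum_{i=1}^q\mu_i\hat g_i\|^2}{4L(1+\|\mu\|_1)}\Big\},\tag{4}$$

$$X_{j+1}=X_j+\Delta_j,\qquad \Delta_j=-\frac{\hat g_0+\sum_{i=1}^q\mu^{(j)}_i\hat g_i}{2L(1+\|\mu^{(j)}\|_1)}.\tag{5}$$

Thus a concave problem in $q$ variables is followed by one gradient step on the Lagrangian. With $m_i(\Delta)=\hat J_i+\langle\hat g_i,\Delta\rangle+L\|\Delta\|^2$, problem (4) is the dual of

$$\min_\Delta\ m_0(\Delta)\quad\text{subject to}\quad m_i(\Delta)\le\rho_i^{(j)},\quad i=1,\dots,q.\tag{6}$$

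The method stops and *abstains* if the maximum in (4) is not attained or if $m_0(\Delta_j)>2\alpha+\frac12$. Otherwise it returns $(X_T,\mu^{(T-1)})$.

### 3.2 Properties of the Cost and the Risks

Let $\mathcal S_0=\{X\in\mathcal S:J_0(X)\le3\alpha\}$, and let $\Phi_X=\mathbb E[zz^\top]$ in stationarity. Lemmas 1 and 3 also hold on any other sublevel set, with constants depending on its level.

**Lemma 1 (Coercivity and smoothness).** *The set $\mathcal S_0$ is compact, and $cI\preceq\Phi_X\preceq CI$ on it. There are constants $r_0,\gamma\in(0,1)$ and $\beta\ge\alpha$ with the following properties. Every complex policy within $2r_0$ of $\mathcal S_0$ satisfies $\|X\|\le C$ and $\|F^t\|\le C\gamma^t$ for all $t$. At real policies within $r_0$ of $\mathcal S_0$, each $J_i$ and its first three derivatives are bounded by $\beta$.*

**Lemma 2 (Rational form).** *Let $d=2n^2+2n+2$, $X\in\mathcal S_0$ and $\|U\|=1$. On $[-1,1]$, the function $f(s)=J_i(X+s\,r_0U/d)$ is a ratio $f_1/f_2$ of polynomials of degree at most $d$, with $f_2(0)=1$ and $\frac12\le f_2\le2$.*

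**Lemma 3 (Hidden convexity).** *For $X,Z\in\mathcal S_0$ and $t\in[0,1]$, there is $Y_t\in\mathcal S$ such that $\|Y_t-X\|\le Ct\|X-Z\|$ and, for all $i\ge0$,*

$$J_i(Y_t)\le(1-t)J_i(X)+tJ_i(Z)-c\,\sigma_{\min}(R_i)\,t(1-t)\|X-Z\|^2.\tag{7}$$

We call $Y_t$ the *mixture* of $X$ and $Z$ with weight $t$. By Lemmas 1 and 3, $v$ is convex and is attained wherever it is finite. Since $v\ge0$, convexity gives

$$v(r-\zeta/2)\le\alpha\quad\Longrightarrow\quad v(r)\le v(r+s)+2\alpha s/\zeta\quad\text{for all }s\ge0.\tag{8}$$

**Lemma 4 (Quadratic growth).** *Let $Z$ attain $v(r)\le\alpha$. Let $b\ge0$, and let $X\in\mathcal S_0$ satisfy $J_0(X)\le v(r)+b$ and $J_i(X)\le r_i+b$ for $i\ge1$. Then $\|X-Z\|^2\le Cb$ in each of three cases: $X$ is feasible for $r$; Assumption 3(a) holds; or $v(r-\zeta/2)\le\alpha$.*

### 3.3 Linear Convergence

The accuracy required at iteration $j$ is

$$\begin{aligned}&|\hat J_0-J_0(X_j)|\le\theta,&&\|\hat g_0-\nabla J_0(X_j)\|^2\le\theta\lambda_j,\\&|\hat J_i-J_i(X_j)|\le\theta e_j,&&\|\hat g_i-\nabla J_i(X_j)\|^2\le\theta e_j\quad(i\ge1).\end{aligned}\tag{9}$$

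**Proposition 5.** *Let $L\ge(\beta+1)/r_0$, let $\theta$ be a sufficiently small constant, and suppose that (9) holds at each iteration. Put $r=\rho-\beta e_T$.*

1. *All iterates lie in $\mathcal S_0$, and a returned policy is feasible. This part does not need Assumption 3.*
2. *Suppose that $v(r)\le\alpha$ in case (a), or $v(r-\zeta/2)\le\alpha$ in case (b). Then the method does not abstain, and for $0\le j\le T$,*
$$J_0(X_j)\le v(r)+\alpha\lambda_j,\qquad J_i(X_j)\le r_i+\beta e_j\quad(i\ge1).\tag{10}$$
3. *In case (b), if $e_T\le c$, then $0\le v(\rho)-D(\mu^{(T-1)})\le Ce_T$.*

*The assertions about $X_j$ use (9) only at iterations before $j$.*

In (10), errors in the risks affect the cost only through the argument of $v$. This separation leads to the instance-dependent bound.

## 4 Primal-dual Learning Algorithm

We now obtain the estimates in (9) from one trajectory, without resets.

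### 4.1 Gradient Estimation by Rational Fitting

To *evaluate* a policy, run it for $k$ consecutive blocks of $H$ steps. Estimate the stationary mean of each observed scalar by the median of its block averages. This gives $\hat J_0$ and, under cost feedback, every $\hat J_i$.

Under state feedback, we treat the risk as a regression residual. Let $\phi_t$ list the monomials of degree at most two in $x_t$, and let $G_i$ be the stationary second-moment matrix of $(x_{t+1}^\top Q_ix_{t+1},\phi_t)$. Estimate $G_i$ entrywise as above, and set

$$\hat J_i=\inf_\vartheta\ \begin{bmatrix}1\\-\vartheta\end{bmatrix}^\top(\hat G_i+\eta I)\begin{bmatrix}1\\-\vartheta\end{bmatrix},\qquad\eta=\bar\eta H^{-1/\kappa},\tag{11}$$

where $\bar\eta$ is a sufficiently large constant. If the infimum is $-\infty$, set $\hat J_i=0$.

**Lemma 6 (Policy evaluation).** *Evaluate a policy within $r_0$ of $\mathcal S_0$, starting from state $x$, with $H\ge C$. With probability at least $1-C(1+\|x\|^2)2^{-k}$,*

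$$|\hat J_0-J_0|\le CH^{-1/2},\qquad|\hat J_i-J_i|\le CH^{-1/\kappa}\quad(i\ge1).$$

*The final state $x'$ satisfies $\mathbb E\|x'\|^2\le\frac12\|x\|^2+C$.*

To differentiate the function $f$ of Lemma 2, we use a classical linearized rational fit. Given estimates $y_\ell$ of $f$ at the nodes $s_\ell=\cos(\ell\pi/(8d))$, $\ell=0,\dots,8d$, solve the linear program

$$\min_{\deg\hat f_1,\,\deg\hat f_2\le d}\ \max_\ell|\hat f_1(s_\ell)-y_\ell\hat f_2(s_\ell)|\quad\text{subject to}\quad\hat f_2(0)=1,\quad\max_\ell|\hat f_2(s_\ell)|\le2.\tag{12}$$

**Lemma 7 (Derivatives at the rate of values).** *If $|y_\ell-f(s_\ell)|\le\eta$ for all $\ell$, then every solution of (12) satisfies $|(\hat f_1/\hat f_2)'(0)-f'(0)|\le160\,d\,\eta$.*

The probing radius therefore stays fixed, and there is no smoothing bias.

> **Algorithm 1: Values and gradients**
>
> **Input:** policy $X$, block length $H$, number of blocks $k$.
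>
> 1. Evaluate $X$ to obtain $\hat J_0,\dots,\hat J_q$.
> 2. For each coordinate direction $U$ and each node $s_\ell$, evaluate $X+s_\ell r_0U/d$.
> 3. For each $U$ and $i$, solve (12) and set $\langle\hat g_i,U\rangle=(d/r_0)(\hat f_1/\hat f_2)'(0)$.

### 4.2 Primal-dual Algorithm

> **Algorithm 2: Primal-dual learning with moving tolerances**
>
> **Input:** policy $X_0$, number of iterations $T$, confidence parameter $\delta$. Set $a=1/\kappa$.
>
> For $j=0,\dots,T-1$:
>
> 1. Run Algorithm 1 at $X_j$ with $H_j=\lceil\bar H/\lambda_j\rceil$ and $k_j=\lceil\log_2(1/\delta)\rceil+T-j+\bar k$.
> 2. Update by (4) and (5), or abstain as in Section 3.1.
>
> **Output:** $(X_T,\mu^{(T-1)})$.

The parameters are chosen in the order $r_0,\beta,L,\theta,\bar\eta,\bar H,\bar k$. Any sufficiently small $r_0,\theta$ and sufficiently large values of the others will do. Tuning thus needs only bounds on the problem constants, as do the step sizes of Zhao and You (2021).

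**Theorem 8 (Sample complexity).** *Let Assumptions 1–3 hold, in either feedback model. Let $\delta\in(0,\frac12]$, $N\ge C\log(1/\delta)$ and $\omega=\log(1/\delta)/N$. For a choice of $T$ depending only on $\omega$ and the tuning, Algorithm 2 uses at most $N$ transitions. With probability at least $1-\delta$:*

1. *Every applied policy is stabilizing, and a returned policy is feasible. This part does not need Assumption 3.*
2. *If $v(\rho-C\omega^{1/\kappa})\le\alpha$, then a policy is returned and*
$$J_0(X_T)\le v(\rho-C\omega^{1/\kappa})+C\omega.$$
3. *In case (b), $v(\rho)-D(\mu^{(T-1)})\le C\omega^{1/\kappa}$.*

*In particular, if $v(\rho)+\epsilon\le\alpha$, then $X_T$ is feasible and $\epsilon$-optimal with probability at least $1-\delta$ whenever*

$$N\ge C\Big(\frac1\epsilon+\frac1{\tau(\epsilon)^\kappa}\Big)\log\frac1\delta.\tag{13}$$

In case (b), convexity gives $\tau(\epsilon)\ge\zeta\epsilon/\alpha$. Hence $O(\epsilon^{-2}\log(1/\delta))$ transitions suffice in the setting of Zhao and You (2021), with four moments in place of bounded noise. If the risk-neutral optimum is strictly feasible, the margin is bounded below and the $\epsilon^{-1}$ term dominates. In case (a), the constant in (13) involves neither a Slater margin nor a multiplier bound, so it is uniform up to the boundary of feasibility.

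The infinite-horizon oracle of Zhao and You (2021) returns exact values almost surely, by ergodicity. This allows a direct comparison with their theorem.

**Corollary 9 (Exact oracle).** *In case (b), with exact evaluations, $O(\log(1/\epsilon))$ oracle calls yield a feasible $\epsilon$-optimal policy and a multiplier with dual gap at most $\epsilon$.*

Algorithm 1 evaluates $O(mn^3)$ policies per call. The next result moves this overhead into a lower-order term.

**Theorem 10 (One accurate evaluation suffices).** *Assume case (b), and let $0<s\le c$ and $\delta\le\frac12$. Suppose that the learner may obtain, once, the risks of a policy of its choice with errors at most $s$. With $Cs^{-5\kappa/6}\log(1/\delta)$ further transitions, it finds with probability at least $1-\delta$ a feasible policy satisfying*

$$J_0(X)\le v(\rho-2s)+Cs^{10/9}.$$

Lemma 6 supplies the single evaluation in $O(s^{-\kappa}\log(1/\delta))$ transitions. The rest of the search has a strictly smaller exponent.

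## 5 Lower Bounds

We now allow the learner to know $A$ and $B$, observe all states, and apply arbitrary causal inputs. After $N$ transitions it returns an affine policy or abstains.

A learner is *$\delta$-safe* if, under every law in $\mathcal P$, it returns an infeasible policy with probability at most $\delta$. It is *$(\epsilon,\delta)$-correct at $\nu$* if, under $\nu$, it returns a feasible $\epsilon$-optimal policy with probability at least $1-\delta$. Primes denote quantities under a second law $\nu'$. Throughout this section, $\delta<1/4$.

**Theorem 11 (Instance-wise lower bound).** *Let Assumptions 1 and 2 hold with $p>4$, $B\ne0$ and every $Q_i\neq0$. Put $\kappa=\max\{2,p/(p-4)\}$. Let $\nu$ have a density and satisfy $\mathbb E\|w\|^p<\Lambda$. For every $\rho$ with $v(\rho)\le\alpha-1$ and every $\epsilon\le c$, there is $\nu'\in\mathcal P$ such that every $\delta$-safe learner that is $(\epsilon,\delta)$-correct at $\nu$ and $\nu'$ needs*

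$$N\ge c\Big(\frac1\epsilon+\frac1{\tau(\epsilon)^\kappa}\Big)\log\frac1{4\delta}.$$

*Moreover, $v'(\rho)+\epsilon\le\alpha$, $\tau'(\epsilon)\ge\tau(\epsilon)/4$, and $|J_i'-J_i|\le C\sqrt\epsilon$ on $\mathcal S_0$.*

*If instead $p=4$ and $\tau(\epsilon)<c$, then no learner with finite $N$ is both $\delta$-safe and $(\epsilon,\delta)$-correct at $\nu$.*

Under Assumption 3, Algorithm 2 meets these requirements at both laws with the budget (13). In case (b), tune it with $(\alpha+1,\zeta/2)$ so that the assumption also covers $\nu'$. Therefore (13) is the exact order of the state-feedback sample complexity, jointly in $\rho$, $\epsilon$ and small $\delta$.

Cost feedback reveals noise statistics, so it needs a separate lower bound.

**Proposition 12 (Known central moments).** *Let $n=m=q=1$, $A=0$, $B=Q=R=Q_1=1$ and $\rho=6$. A learner that is $(\epsilon,\delta)$-correct at both $\mathcal N(4,1)$ and $\mathcal N(4+\epsilon,1)$ needs $N\ge2\epsilon^{-2}\log(1/(4\delta))$, even if it receives both kinds of feedback.*

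## 6 Conclusion

We have shown that the cost of learning the risk-constrained LQR is governed by the margin $\tau(\epsilon)$ and the number of noise moments. A model-free primal-dual algorithm attains the optimal order on one trajectory, with an exactly feasible last iterate and any number of constraints.

We do not claim that the constants have optimal dependence on the dimension. Under cost feedback, our lower bound is only a worst-case bound. The policies used during learning are stabilizing but may exceed the risk budget.

## Appendix A. Proofs in Section 3.2

The stationary mean and covariance satisfy

$$\bar x=(I-F)^{-1}(Bl+\bar w),\qquad\operatorname{vec}\Sigma=(I-F\otimes F)^{-1}\operatorname{vec}W.\tag{14}$$

Moreover,

$$\Phi_X=\begin{bmatrix}I&-\bar x\\0&1\end{bmatrix}\begin{bmatrix}\Sigma&0\\0&1\end{bmatrix}\begin{bmatrix}I&-\bar x\\0&1\end{bmatrix}^\top,\qquad J_i(X)=\operatorname{tr}\{\Theta_i(X)\Phi_X\},\tag{15}$$

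where the entries of $\Theta_i(X)$ are polynomials of degree at most two in $X$.

### A.1 Proof of Lemma 1

By observability, choose $G$ such that $A-GQ^{1/2}$ is stable. The stationary process satisfies

$$x_{t+1}=(A-GQ^{1/2})x_t+(GQ^{1/2}x_t+Bu_t+w_t).$$

On $\mathcal S_0$, the last bracket has $L^2$ norm at most $C$. Hence $\mathbb E\|x\|^2\le C$. Since $\Sigma\succeq\sigma I$, (15) gives $cI\preceq\Phi_X\preceq CI$. Then $\operatorname{tr}(RX\Phi_XX^\top)\le3\alpha$ bounds $\|X\|$.

Next, $F\Sigma F^\top=\Sigma-W\preceq(1-c)\Sigma$. Thus $\|\Sigma^{-1/2}F\Sigma^{1/2}\|$ is uniformly below one. With $\Sigma$ held fixed, this remains true under complex perturbations of $X$ of a small constant size $2r_0$. This proves $\|F^t\|\le C\gamma^t$.

The closure of $\mathcal S_0$ therefore lies in $\mathcal S$, where $J_0$ is continuous, so $\mathcal S_0$ is compact. Formulas (14) and (15) extend each $J_i$ to a uniformly bounded holomorphic function on the complex balls. Cauchy's estimates bound its derivatives on the balls of radius $r_0$. ∎

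### A.2 Proof of Lemma 2

Along the line, let $f_2$ be $\det(I-F\otimes F)\det(I-F)^2$, divided by its value at $s=0$. By (14) and Cramer's rule, $f_2$ and the entries of $f_2\Phi$ are polynomials of degree at most $2n^2+2n$. By (15), $f_1=f_2f$ has degree at most $d$.

By Lemma 1, every complex root $z_k$ of $f_2$ satisfies $|z_k|>2d$. On $[-1,1]$, the polynomial $f_2(s)=\prod_k(1-s/z_k)$ is therefore positive. It lies between $(1-\frac1{2d})^d\ge\frac12$ and $(1+\frac1{2d})^d\le2$. ∎

### A.3 Proof of Lemma 3

Draw $(x,u)$ from the stationary law of $X$ with probability $1-t$, and from that of $Z$ otherwise. For independent noise $w$, the vector $Ax+Bu+w$ has the same law as $x$. Define

$$\Phi=(1-t)\Phi_X+t\Phi_Z,\qquad Y_t=[K\ \ l]=X+t(Z-X)\Phi_Z\Phi^{-1}.$$

Lemma 1 gives the bound on $\|Y_t-X\|$.

The residual $\eta=u+Y_tz$ satisfies $\mathbb E[\eta z^\top]=0$. It is thus centered and uncorrelated with $x$. Let $\Omega$ be its covariance. With $F=A-BK$, the mean and covariance of $x$ satisfy

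$$\bar x=F\bar x+Bl+\bar w,\qquad\Sigma=F\Sigma F^\top+B\Omega B^\top+W.$$

Since $W\succ0$, the second equation implies that $F$ is stable. Hence $\bar x$ is the stationary mean under $Y_t$, and $\Sigma$ dominates the stationary covariance under $Y_t$.

Consequently $(x,u)$ has the same mean as under $Y_t$, and its covariance is larger by at least $\operatorname{diag}(0,\Omega)$. Because $c_i$ is a convex quadratic,

$$(1-t)J_i(X)+tJ_i(Z)\ge J_i(Y_t)+\operatorname{tr}(R_i\Omega).$$

Finally, $\Phi_X,\Phi_Z\succeq cI$ gives

$$\operatorname{tr}\Omega\ge c\big[(1-t)\|Y_t-X\|^2+t\|Y_t-Z\|^2\big]\ge c\,t(1-t)\|X-Z\|^2.\qquad∎$$

### A.4 Proof of Lemma 4

The mixture $Y=Y_{1/2}$ satisfies $J_0(Y)\le v(r)+b/2-c\|X-Z\|^2$.

If $X$ is feasible for $r$, so is $Y$. Then $J_0(Y)\ge v(r)$ proves the claim.

Under Assumption 3(a), $R_i\succeq4\sigma B^\top Q_i^2B\succ0$. Hence also $J_i(Y)\le r_i+b/2-c\|X-Z\|^2$. If $c\|X-Z\|^2>b/2$, then $Y$ would be feasible and better than $Z$, which is impossible.

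In the third case, $Y$ is feasible for $r+b/2$. By (8), $J_0(Y)\ge v(r)-\alpha b/\zeta$, and the claim follows. ∎

## Appendix B. Proof of Proposition 5

Take $\theta\le1/16$. Suppose that $X_j\in\mathcal S_0$, and put $\tilde m_0=m_0-\hat J_0+J_0(X_j)$. Use Taylor's theorem, (9), $L\ge\beta+1$ and $|\langle g,\Delta\rangle|\le\|g\|^2+\|\Delta\|^2$. For $\|\Delta\|\le r_0$, they give

$$\begin{aligned}-\theta\lambda_j&\le\tilde m_0(\Delta)-J_0(X_j+\Delta)\le\theta\lambda_j+2L\|\Delta\|^2,\\-2\theta e_j&\le m_i(\Delta)-J_i(X_j+\Delta)\le2\theta e_j+2L\|\Delta\|^2\quad(i\ge1).\end{aligned}\tag{16}$$

At $\mu^{(j)}$, the objective of (4) has partial derivatives $m_i(\Delta_j)-\rho_i^{(j)}$. Hence, whenever the maximum is attained, $(\Delta_j,\mu^{(j)})$ is a KKT pair of the convex problem (6). The maximum is attained if (6) is strictly feasible.

**Part 1.** By (5), $\|\Delta_j\|\le(\beta+1)/(2L)\le r_0$. If the method does not abstain, then (16) gives $J_0(X_{j+1})\le m_0(\Delta_j)+2\theta\le3\alpha$. It also gives

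$$J_i(X_{j+1})\le\rho_i^{(j)}+2\theta e_j=r_i+\beta e_{j+1}.\tag{17}$$

At $j=T-1$, the right side equals $\rho_i$.

**Part 2.** Let $Z$ attain $v(r)$. Since $r_i\ge J_i(Z)\ge0$, (10) holds at $j=0$. Assume it at $j$. As $\alpha\lambda_j\le\beta e_j$, Lemma 4 gives $\|X_j-Z\|^2\le Ce_j$, with $C$ independent of $\theta$.

Let $X_j+\Delta$ be the mixture of $X_j$ and $Z$ with weight $t=8\theta$. Then $\|\Delta\|^2\le C\theta^2\|X_j-Z\|^2$. For a sufficiently small constant $\theta$, we thus have $\|\Delta\|\le r_0$ and

$$2L\|\Delta\|^2\le\min\big\{\theta e_j,\ c\,\sigma_{\min}(R)\,t(1-t)\|X_j-Z\|^2\big\},$$

where $c$ is the constant in (7). By (7), (16) and $e_{j+1}\ge(1-\theta)e_j$,

$$m_i(\Delta)\le r_i+(1-8\theta)\beta e_j+3\theta e_j<r_i+(1-3\theta)\beta e_j\le\rho_i^{(j)}.$$

So (6) is strictly feasible. Optimality of $\Delta_j$ now gives

$$\tilde m_0(\Delta_j)\le\tilde m_0(\Delta)\le v(r)+(1-8\theta)\alpha\lambda_j+\theta\lambda_j .$$

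It follows that $m_0(\Delta_j)\le2\alpha+\theta$, so the method does not abstain. By (16),

$$J_0(X_{j+1})\le v(r)+(1-6\theta)\alpha\lambda_j\le v(r)+\alpha\lambda_{j+1}.$$

Together with (17), this completes the induction.

**Part 3.** Part 2 applies once $\beta e_T\le\zeta/2$. Write $j=T-1$, $e=e_j\le2e_T$ and $\mu=\mu^{(j)}$. The KKT conditions give, for every $\Delta$,

$$\tilde m_0(\Delta_j)\le\tilde m_0(\Delta)+\sum_{i=1}^q\mu_i\big(m_i(\Delta)-\rho_i+2\theta e\big).$$

Since $X_T$ is feasible, (16) implies that, for $\|\Delta\|\le r_0$,

$$v(\rho)\le\mathcal L(X_j+\Delta,\mu)+(1+\|\mu\|_1)(e+2L\|\Delta\|^2).\tag{18}$$

First mix $X_j$ with a policy attaining $v(\rho-\zeta)$. Choose a constant weight $t$ so small that $\|\Delta\|\le r_0$ and $2L\|\Delta\|^2\le t\zeta/4$. The mixture has Lagrangian at most $3\alpha+\|\mu\|_1(\beta e-t\zeta)$. If $(\beta+1)e\le t\zeta/4$, then (18) yields $0\le3\alpha+1-\|\mu\|_1t\zeta/2$. Hence $\|\mu\|_1\le C$. By (8) and (10), $\mathcal L(X_j,\mu)\le v(\rho)+Ce$.

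Now take any $Z'\in\mathcal S$ with $\mathcal L(Z',\mu)\le\mathcal L(X_j,\mu)$. The risks are nonnegative, so $J_0(Z')\le J_0(X_j)+\sum_i\mu_iJ_i(X_j)\le C$. Apply Lemma 3 on this larger sublevel set. For a small constant weight $t'$, the step has norm at most $r_0$, and the negative term in (7) for $i=0$ absorbs the quadratic term in (18). Therefore

$$v(\rho)\le(1-t')\mathcal L(X_j,\mu)+t'\mathcal L(Z',\mu)+Ce.$$

This gives $\mathcal L(Z',\mu)\ge v(\rho)-Ce$, and hence $D(\mu)\ge v(\rho)-Ce$. The bound $D(\mu)\le v(\rho)$ is weak duality. ∎

## Appendix C. Convergence Analysis

### C.1 Proof of Lemma 6

**One block.** Let $f_t$ be a fixed polynomial of degree at most $d'\in\{2,4\}$ in $(x_t,x_{t+1})$, with bounded coefficients and stationary mean $\bar f$. Put $p'=\min\{2,p/d'\}$. Degree four is used only under state feedback, so $p'>1$.

Suppose that the block starts at time zero from a state of norm at most $C$. By Lemma 1, $\|x_t\|_{L^p}\le C$. We use the coupling method of Wu (2005). Replacing $w_{t-s}$ by an independent copy changes $(x_t,x_{t+1})$ by at most $C\gamma^s$ in $L^p$. By Hölder's inequality, it changes $f_t$ by at most $C\gamma^s$ in $L^{p'}$. By Jensen's inequality, the same bound holds for

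$$V_{t,s}=\mathbb E[f_t\mid w_0,\dots,w_{t-s}]-\mathbb E[f_t\mid w_0,\dots,w_{t-s-1}].$$

Coupling with a stationary trajectory likewise gives $|\mathbb Ef_t-\bar f|\le C\gamma^t$.

We have $f_t-\mathbb Ef_t=\sum_{s=0}^tV_{t,s}$, and for fixed $s$ the $V_{t,s}$ are martingale differences. For such differences and $1\le p'\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_tV_{t,s}|^{p'}\le2\sum_t\mathbb E|V_{t,s}|^{p'}$. Summing the resulting norms over $s$ gives

$$\Big\|\frac1H\sum_{t<H}f_t-\bar f\Big\|_{L^{p'}}\le CH^{1/p'-1}.\tag{19}$$

The exponent is $-1/2$ for $d'=2$ and $-1/\kappa$ for $d'=4$.

**Many blocks.** Put $\chi=6^{-4}$ and $U_b=1+\|x_{bH}\|^2/C_0$. For sufficiently large $C_0$ and $H$, Lemma 1 gives $\mathbb E[U_{b+1}\mid\text{past}]\le\chi U_b+2$. The same stability bound gives the claim about the final state.

Let $I_b$ indicate that $U_b>1/\chi$. Then $\mathbb E[U_{b+1}\mid\text{past}]\le3\chi^{I_b}U_b$, so $3^{-b}\chi^{-(I_0+\dots+I_{b-1})}U_b$ is a supermartingale. Since $U_k\ge1$,

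$$\mathbb P\Big(\sum_{b<k}I_b\ge k/4\Big)\le3^k\chi^{k/4}U_0=2^{-k}U_0.$$

Let $I_b'$ indicate that $I_b=0$ and some average in block $b$ has error exceeding a large constant times its bound (19). By Markov's inequality and a union bound over the signals, this has conditional probability at most $\chi$. Thus $\mathbb E[\chi^{-I_b'}\mid\text{past}]\le2$, and $\mathbb P(\sum_bI_b'\ge k/4)\le3^{-k}$.

Outside these two events, more than half of the blocks are accurate. All the medians are then accurate.

**The regression.** Under state feedback, we now have $\|\hat G_i-G_i\|\le\eta$ for large $\bar\eta$. Hence $G_i\preceq\hat G_i+\eta I\preceq G_i+2\eta I$. The conditional mean of $x_{t+1}^\top Q_ix_{t+1}$ is $\vartheta_i^\top\phi_t$ for some $\|\vartheta_i\|\le C$. The quadratic form in (11), with $G_i$ as its matrix, therefore has minimum $J_i$, attained at $\vartheta_i$. It follows that

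$$J_i\le\hat J_i\le J_i+2\eta(1+\|\vartheta_i\|^2).\qquad∎$$

### C.2 Proof of Lemma 7

We first recall a grid inequality of the type in Ehlich and Zeller (1964). Let $g$ be a polynomial of degree at most $2d$, and let $M=\max_{[-1,1]}|g|$. Bernstein's inequality bounds the derivative of $\varphi\mapsto g(\cos\varphi)$ by $2dM$. Every angle in $[0,\pi]$ is within $\pi/(16d)$ of a node angle, so $M\le\max_\ell|g(s_\ell)|+\pi M/8$. Consequently

$$|g'(0)|\le2dM\le4d\max_\ell|g(s_\ell)|.$$

The pair $(f_1,f_2)$ is feasible for (12) with value at most $2\eta$. Put $g=\hat f_1f_2-f_1\hat f_2$. At each node,

$$|g|=\big|f_2(\hat f_1-y_\ell\hat f_2)+f_2\hat f_2(y_\ell-f)\big|\le8\eta,\qquad|f_2\hat f_2|\le4.$$

Zero is a node, $(f_2\hat f_2)(0)=1$, and $\hat f_1/\hat f_2-f=g/(f_2\hat f_2)$. The derivative error is therefore

$$|g'(0)-g(0)(f_2\hat f_2)'(0)|\le32d\eta+8\eta\cdot16d=160d\eta.\qquad∎$$

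### C.3 Proofs of Theorem 8 and Corollary 9

Call an evaluation *successful* if it meets the error bounds of Lemma 6. Suppose that $X_j\in\mathcal S_0$ and all evaluations of iteration $j$ succeed. By Lemma 7 and for large $\bar H$, the value and gradient errors are at most $\theta\lambda_j^{1/2}$ for $i=0$, and at most $\theta\lambda_j^{1/\kappa}$ for $i\ge1$. Thus (9) holds.

Number the evaluations consecutively. Let $E_b$ be the event that evaluation $b$ takes place and all earlier ones succeeded, and let $y_b$ be its starting state. On $E_b$, Proposition 5(1) places its policy within $r_0$ of $\mathcal S_0$. Since $E_{b+1}\subseteq E_b$, Lemma 6 gives

$$\mathbb E[\|y_{b+1}\|^2\mathbf 1_{E_{b+1}}]\le\tfrac12\mathbb E[\|y_b\|^2\mathbf 1_{E_b}]+C.$$

These expectations are uniformly bounded. A given evaluation in iteration $j$ is therefore the first to fail with probability at most $C2^{-k_j}$. Each iteration has a constant number of evaluations, so the total failure probability is at most $C2^{-\bar k}\delta\sum_{j<T}2^{j-T}$. This is at most $\delta$ for large $\bar k$.

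The number of transitions is at most

$$C\lambda_T^{-1}\sum_{j<T}(1-\theta)^{T-j}\big(\log(1/\delta)+T-j\big)\le C_1\lambda_T^{-1}\log(1/\delta).$$

Choose the largest $T$ for which the last expression is at most $N$. Then $\lambda_T\le2C_1\omega$. Since $N\ge C\log(1/\delta)$, we have $T\ge1$, and $e_T$ is as small as case (b) requires. Proposition 5 gives the three assertions.

By convexity, $v(\rho-s)\le v(\rho)+\epsilon/2$ for $0\le s<\tau(\epsilon)/2$. Condition (13) makes the tightening smaller than $\tau(\epsilon)/2$ and the additive term at most $\epsilon/2$. This proves the theorem.

With exact evaluations, Lemma 7 gives exact gradients. Corollary 9 then follows from Proposition 5 and (8), with $T=O(\log(1/\epsilon))$. ∎

### C.4 Proof of Theorem 10

Choose $T$ with $\lambda_T\asymp s^{5\kappa/6}$, and let $X^*$ attain $v(\rho)$. Run Algorithm 2 to obtain $\bar X$. By (8), (10) and Lemma 4, $\|\bar X-X^*\|^2\le C\lambda_T^{1/\kappa}$. One more call of Algorithm 1 gives gradient estimates $\bar g_i$ at $\bar X$ with errors at most $\lambda_T^{1/\kappa}$. Use the accurate evaluation to obtain $\bar J_i=J_i(\bar X)+\xi_i$, where $|\xi_i|\le s$.

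Run the algorithm again from $X_0$, with tolerance $\rho-s$ and exponent $a=4/(3\kappa)$. For $j\ge j_0$, where $j_0$ is a constant chosen below, replace the risk estimates by

$$\hat J_i=\bar J_i+\tfrac12\langle\bar g_i+\hat g_i,\ X_j-\bar X\rangle.$$

Subtracting $\xi$ from both the risk estimates and the tolerances leaves the iteration unchanged. We may thus regard it as a run with tolerance $\tilde\rho=\rho-s-\xi$, where $\rho-2s\le\tilde\rho\le\rho$. For small $s$, the hypothesis of Proposition 5(2) holds for $\tilde\rho$.

We verify (9) for the shifted estimates by induction. The gradient conditions hold because $\lambda_j^{2/\kappa}\le e_j$, so only the risk values need checking. By (8), (10) and Lemma 4 at $\rho$,

$$\|X_j-X^*\|^2\le C(s+e_j)\le C\lambda_j^{1/\kappa}.$$

Hence $\|X_j-\bar X\|\le C\lambda_j^{1/(2\kappa)}$, which is at most $r_0$ for large $j$. The trapezoidal rule and the third-derivative bound show that the shifted value error is at most

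$$C\lambda_j^{1/\kappa}\|X_j-\bar X\|+C\|X_j-\bar X\|^3\le C\lambda_j^{3/(2\kappa)}.$$

This is at most $\theta e_j$ for all $j\ge j_0$, with $j_0$ independent of $s$ and of any further increase in $\bar H$. For $j<j_0$, the shifted error is at most $C\bar H^{-1/\kappa}+s$. This is at most $\theta e_{j_0}$ for large $\bar H$ and small $s$.

By Proposition 5 and (8), the output is feasible and has cost at most

$$v(\rho-2s-\beta e_T)+\alpha\lambda_T\le v(\rho-2s)+Cs^{10/9}.$$

The probability and sample bounds follow as in C.3, with failure probability $\delta/3$ assigned to each of the three sampling stages. ∎

## Appendix D. Proofs in Section 5

The learner's output is a function of $w_0,\dots,w_{N-1}$ and independent randomness. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$. Hence, if an output event has probability at least $1-\delta$ under $\nu$ and at most $\delta$ under a law $\tilde\nu$, then

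$$N\,\mathrm{KL}(\nu\|\tilde\nu)\ge\log(1/(4\delta)).\tag{20}$$

### D.1 Proof of Theorem 11

Write $\tau=\tau(\epsilon)$.

**Changing moments.** Let $\psi(w)$ list all monomials of degree at most four, and let $\mathcal B$ be a ball with $\nu(\mathcal B)>0$. Since $\nu$ has a density, $\Psi=\mathbb E[\psi\psi^\top\mathbf 1_{\mathcal B}]$ is invertible. For a small vector $y$ whose entry at the constant monomial is zero, put $h=y^\top\Psi^{-1}\psi\mathbf 1_{\mathcal B}$.

Then $\mathbb Eh=0$ and $|h|\le C\|y\|\le\frac12$. The tilted law $(1+h)\nu$ changes $\mathbb E\psi$ by exactly $y$. For small $y$, its $p$th moment is at most $\Lambda$. Since $-\log(1+h)\le-h+h^2$,

$$\mathrm{KL}\big(\nu\,\|\,(1+h)\nu\big)\le C\|y\|^2.\tag{21}$$

Both tilts used below preserve $W$, so they belong to $\mathcal P$.

**Step 1: raising every risk.** We claim that there is a constant $s_0\in(0,1]$ with the following property. For each $s\in(0,s_0]$, some $\nu_s\in\mathcal P$ raises every risk of every stabilizing policy by at least $s$ and satisfies $\mathrm{KL}(\nu\|\nu_s)\le Cs^\kappa$. Fix $w_*$ with $w_*^\top Q_iw_*\ge1$ for all $i$. It exists because each $\ker Q_i$ is a proper subspace.

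For $p\ge8$, keep all moments of degree at most three fixed. Change the mean of each quartic monomial by $s$ times its value at $w_*$. In (2), only $m_{4,i}$ changes, and it grows by $s(w_*^\top Q_iw_*)^2\ge s$. The stationary means and covariances are unchanged. Thus (21) proves the claim.

For $4<p<8$, let $\nu_s$ be the law of $w+Yw_*$. Here $Y$ is independent of $w$. It equals $\pm(2s/\pi_0)^{1/4}$ with probability $\pi_0/2$ each, and zero otherwise. Then

$$\mathbb E|Y|^p=(2s)^{p/4}\pi_0^{1-p/4}.$$

Take $\pi_0=C_2s^{p/(p-4)}$ with $C_2$ large, and choose $s_0$ so that $\pi_0\le\frac12$. The covariance increases, and Minkowski's inequality bounds the $p$th moment by $\Lambda$. So $\nu_s\in\mathcal P$. Since $\nu_s\ge(1-\pi_0)\nu$, the divergence is at most $2\pi_0$.

Fix $(x,u)$ and let $x_+=Ax+Bu+w$. By independence and the symmetry of $Y$, the three terms in

$$(x_++Yw_*)^\top Q_i(x_++Yw_*)=x_+^\top Q_ix_++2Yw_*^\top Q_ix_++Y^2w_*^\top Q_iw_*$$

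are uncorrelated. Hence $c_i(x,u)$ grows by at least $\operatorname{Var}(Y^2)=2s(1-\pi_0)\ge s$. The stationary mean of $(x,u)$ is unchanged and its covariance increases. Since $c_i$ is a convex quadratic, the claim follows.

Now let $\tau<s\le s_0$. A policy feasible under $\nu_s$ is feasible for $\rho-s$ under $\nu$, so it is not $\epsilon$-optimal under $\nu$. Apply (20) to the event that the output is $\epsilon$-optimal under $\nu$, using safety at $\nu_s$. Letting $s\downarrow\tau$ gives

$$N\ge c\,\tau^{-\kappa}\log(1/(4\delta))\qquad\text{if }\tau<s_0.\tag{22}$$

For $p=4$, we have $\mathbb E|Y|^4=2s$ for every $\pi_0$. Thus $\nu_s\in\mathcal P$ for small $s$, however small $\pi_0$ is. Letting $\pi_0\to0$ in (20) proves the last assertion of the theorem.

**Step 2: moving the optimum.** Suppose that $\tau\ge C_3\sqrt\epsilon$, with $C_3$ large. Let $Z$ attain $v(\rho)$. By the first case of Lemma 4, every feasible $\epsilon$-optimal policy is within $C_4\sqrt\epsilon$ of $Z$, where $C_4$ is uniform over $\mathcal P$. Applying this to a policy attaining $v(\rho-\tau/2)$, and using Lemma 1, gives

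$$J_i(Z)\le\rho_i-\tau/2+C\sqrt\epsilon\quad(i\ge1).\tag{23}$$

So $Z$ is strictly feasible. It must minimize $J_0$ over $\mathcal S$, since otherwise a mixture with small weight on a better policy would be feasible and cheaper.

By the standard LQR solution (Zhao and You, 2021, at multiplier zero), the unique minimizer has

$$K=(R+B^\top PB)^{-1}B^\top PA,\qquad l=\Gamma\bar w,\qquad\Gamma=-(R+B^\top PB)^{-1}B^\top(I-F)^{-\top}P.$$

Here $P$ is the stabilizing Riccati solution. Observability gives $P\succ0$, and $B\ne0$ then gives $\Gamma\ne0$.

Choose $b\in\mathbb R^n$ with $\|\Gamma b\|=3C_4\sqrt\epsilon$ and $\|b\|\le C\sqrt\epsilon$. Let $\nu'$ be the tilt whose moments up to degree four are those of $w+b$. By (21), $\mathrm{KL}(\nu\|\nu')\le C\epsilon$. Its unconstrained minimizer is $Z'=[K\ \ \ l+\Gamma b]$.

The tilt preserves $W$, $M_{3,i}$ and $m_{4,i}$, and shifts each stationary mean by $(I-F)^{-1}b$. By (3) and Lemma 1, $|J_i'-J_i|\le C\sqrt\epsilon$ within $r_0$ of $\mathcal S_0$, for all $i\ge0$. For large $C_3$, (23) now gives $J_i'(Z')\le\rho_i-\tau/4$. Hence $Z'$ attains $v'(\rho)$, and $\tau'(\epsilon)\ge\tau/4$. Also $v'(\rho)+\epsilon\le\alpha$ for small $\epsilon$.

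The feasible $\epsilon$-optimal policies under $\nu$ and $\nu'$ lie in balls of radius $C_4\sqrt\epsilon$ around $Z$ and $Z'$. These balls are disjoint, so (20) gives

$$N\ge c\,\epsilon^{-1}\log(1/(4\delta))\qquad\text{if }\tau\ge C_3\sqrt\epsilon.\tag{24}$$

**Combining the bounds.** Take $\epsilon$ so small that $C_3\sqrt\epsilon<s_0$.

- If $\tau<C_3\sqrt\epsilon$, set $\nu'=\nu$. Bound (22) suffices because $\tau^{-\kappa}\ge\tau^{-2}\ge c/\epsilon$.
- If $C_3\sqrt\epsilon\le\tau<s_0$, both (22) and (24) hold.
- If $\tau\ge s_0$, bound (24) suffices because $\tau^{-\kappa}\le C/\epsilon$. ∎

### D.2 Proof of Proposition 12

A policy is stabilizing when $|K|<1$. Its stationary mean is $\bar x=(l+\bar w)/(1+K)$. With $V=\operatorname{Var}(u)$,

$$J_0=1+\bar x^2+(\bar x-\bar w)^2+2V,\qquad J_1=2+4(\bar x^2+V).$$

The constraint is $\bar x^2+V\le1$. For $\bar w\ge4$, the derivative of $J_0$ in $\bar x$ is at most $-4$ on $\bar x\le1$. The optimum therefore has $K=0$ and $\bar x=1$. Every feasible $\epsilon$-optimal policy satisfies $1-\epsilon/4\le\bar x\le1$.

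Raising $\bar w$ by $\epsilon$ raises $\bar x$ by $\epsilon/(1+K)>\epsilon/2$. Thus no policy is feasible and $\epsilon$-optimal under both laws. The two laws have the same central moments, so the cost feedback is the same function of the trajectory under both. Their divergence is $\epsilon^2/2$, and (20) completes the proof. ∎
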